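# OPTIMAL FOLLOW-UP UNDER LENGTH-BIASED SAMPLING AND THE PRICE OF TYPE I CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A length-biased sample of $n$ subjects is recruited, their current durations are recorded, and an expected total of $B$ units of person-time may be spent on follow-up. Type I censoring allots $B/n$ to each subject. We determine the minimax risk for the lifetime distribution function over all follow-up schemes, including sequential and randomized ones. The mean is assumed bounded, and the hazard bounded away from zero and infinity on an initial age interval, with no smoothness bound. For $1\le B\le n$, the optimal rate at a single age is $n^{-1/3}B^{-1/6}+(\log n/n)^{1/2}$, whereas type I censoring cannot improve on $n^{-1/3}$ while $B=O(n^{1/3})$. The uniform rate over a compact set of ages is expressed through its entropy, and type I censoring is rate optimal for all budgets if and only if the set has positive Lebesgue measure. Near a continuous hazard we find the exact local minimax constants, at one age whenever $B\to\infty$, and uniformly on an interval when $n^{1/3}(\log n)^{2/3}\ll B\le n/(\log n)^2$. Explicit schemes, fixed on the day of recruitment, attain them.

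2020 *Mathematics Subject Classification.* 62N01, 62G05, 62G20, 62K05.

*Key words and phrases.* Length-biased sampling, Type I censoring, Optimal design, Minimax risk.

## 1. Introduction

**1.1. Brief review.** A cross-sectional survey recruits subjects whose lifetimes are in progress on a given day. The time already elapsed, called the current duration, is learned at recruitment. Further information must be obtained by following the subjects. Two situations have been studied in detail.

In the first there is no follow-up. The problem is then one of estimating a decreasing density, and the rate is $n^{-1/3}$. See Woodroofe and Sun (1993), Van Es et al. (2000) and Keiding et al. (2012).

In the second, a fixed censoring mechanism leaves a positive fraction of the lifetimes uncensored. The nonparametric maximum likelihood estimator was analysed by Vardi and Zhang (1992), Asgharian et al. (2002) and Asgharian and Wolfson (2005). For type I censoring, in which everybody is followed for the same time, De Uña-Álvarez (2004) proposed an explicit estimator. Zamini and Jomhoori (2020) studied its uniform law of large numbers, central limit theorem and law of the iterated logarithm under entropy conditions.

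These results take the follow-up as given. On the design side, Van Es et al. (2006) compared no follow-up with complete follow-up for a regression parameter, and Hartman (2024) optimized the mix of prevalent and incident cases. Here we ask who should be followed, for how long, and what accuracy a given amount of follow-up can achieve. To our knowledge, the minimax risk over follow-up schemes has not been determined before, even in order of magnitude.

Several of our tools come from other problems.

- Dividing a functional between direct and indirect observations underlies Bickel and Ritov (1993) and Van der Vaart (1994). Hall and Yatchew (2007) showed that data on derivatives can improve nonparametric rates.
- Our pointwise design is an allocation in the sense of Neyman (1934), and the matching lower bound uses the duality of Elfving (1952).
- The accounting of information under adaptive sampling follows Arias-Castro et al. (2013) and Kaufmann et al. (2016). Armstrong (2022) gives efficiency bounds over adaptive designs in regular problems.
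- Exact minimax constants in the uniform norm go back to Korostelev (1993).

**1.2. Length-biased sampling and follow-up.** Let $F$ be a lifetime distribution with density $f$, survival function $S=1-F$, hazard $\lambda=f/S$ and finite mean $\mu$. Under stationary incidence, the current duration $T$ and the lifetime $Y$ of a sampled subject have joint density
$$f(y)/\mu,\qquad 0<t<y. \tag{1.1}$$
Thus $T$ has density $g=S/\mu$, and $F(t)=1-g(t)/g(0)$. The sample consists of $n$ independent copies $(T_i,Y_i)$. All the $T_i$ are observed. Subject $i$ is followed from age $T_i$ to an age $Z_i\le Y_i$, and $\delta_i$ indicates whether its failure is seen. The expected total person-time may not exceed a budget $B$. Type I censoring takes $Z_i=\min(Y_i,T_i+\tau)$ with $\tau=B/n$.

We choose the time unit so that the largest age of interest is $1$. Fix $L\ge2$, and let $\mathcal P$ be the class of absolutely continuous $F$ such that

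**(i):** $1/L\le\lambda\le L$ on $[0,2]$, and $\mu\le L$.

The exact constants are local, at a distribution $F_0$ such that

**(ii):** $F_0$ satisfies (i) with strict inequalities, and its hazard is continuous on $[0,2]$.

Section 2 contains the definitions and three theorems. They give the minimax rate over $\mathcal P$ for a general set of ages, the exact local risk at one age, and the exact local risk in the uniform norm. The lemmas on which they rest are proved in Section 3.

## 2. Main Results

Let $\xi$ be a random element with known law, independent of the sample.

**Definition 2.1.** *A follow-up scheme is a measurable rule which assigns a record $(Z_i,\delta_i)_{i\le n}$ to every value of $\xi$ and $(T_i,Y_i)_{i\le n}$. For each $i$, either $\delta_i=1$ and $Z_i=Y_i$, or $\delta_i=0$ and $T_i\le Z_i<Y_i$. The record must not change when the lifetimes with $\delta_i=0$ are replaced by any numbers $Y_i'>Z_i$.*

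This is a form of coarsening at random (Gill et al., 1997). It covers every rule whose decisions use only what has already been seen, on any of the subjects. The data are $\xi$ and $(T_i,Z_i,\delta_i)_{i\le n}$.

Let $R(y)=\sum_iI\{T_i<y\le Z_i\}$ be the number under observation at age $y$. A *procedure* consists of an estimator and a scheme satisfying
$$E_F\sum_{i=1}^n(Z_i-T_i)=E_F\int_0^\infty R(y)\,dy\le B\qquad\text{for all }F\in\mathcal P. \tag{2.1}$$
Our lower bounds apply to all procedures. The upper bounds need only the following schemes.

**Definition 2.2.** *A profile is a bounded function $w$ with $0\le w(y)\le y$ such that $y-w(y)$ is nondecreasing and left continuous. The scheme with profile $w$ follows a subject until failure or until the age $\sup\{y:y-w(y)\le T\}$, whichever comes first.*

A subject alive at age $y$ is then under observation exactly when $y-w(y)\le T<y$. Type I censoring has profile $\min(y,\tau)$.

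For an age $t$, choose a bounded probability density $k_t$ on $[0,\infty)$ and put
$$d_t(y)=I\{y>t\}-\int_0^yk_t(x)\,dx. \tag{2.2}$$
Suppose that $w>0$ almost everywhere on $\{d_t\ne0\}$, and define
$$\hat g(t)=\frac1n\sum_{i=1}^n\Big\{k_t(T_i)+\delta_iI\{Z_i>n^{-1/2}\}\frac{d_t(Z_i)}{w(Z_i)}\Big\},\qquad \hat F(t)=1-\frac{\hat g(t)}{\hat g(0)}. \tag{2.3}$$
We truncate $\hat F$ to $[0,1]$, and set $\hat F=0$ if $\hat g(0)\le0$. The first term of $\hat g$, the *duration term*, is a kernel estimator. The second, the *failure term*, corrects its bias. Under type I censoring, dropping the kernel and the cut at $n^{-1/2}$ gives the estimator of De Uña-Álvarez (2004).

The notation $x\asymp y$ means that $x/y$ lies between positive constants depending only on $L$. Suprema occurring in risks are assumed measurable.

### 2.1. The Uniform Minimax Rate

Let $E\subset(0,1]$ be any set containing $1$. For $b\in\{1,\frac12,\frac14,\dots\}$, let $N(b)$ be the number of cells $((j-1)b,jb]$ that meet $E$, and let $H(b)=\log(2N(b))$. Define
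$$b_*=\min\Big\{b:\ nb^3\ge\max\Big(H(b),\frac B{N(b)}\Big)\Big\},\qquad b_I=\min\{b:\ nb^3\ge\max(H(b),Bb)\}.$$
Let
$$\mathcal R(n,B,E)=\inf\ \sup_{F\in\mathcal P}E_F\sup_{t\in E}|\hat F(t)-F(t)|,$$
where the infimum is over all procedures. Define $\mathcal R_I$ in the same way, with the scheme fixed to be type I censoring and the estimator arbitrary.

**Theorem 2.1.** *For all $n\ge3$, $0\le B\le n$ and all such $E$,*
$$\mathcal R(n,B,E)\asymp\sqrt{\frac{H(b_*)}{nb_*}}+\sqrt{\frac{\log n}n},\qquad \mathcal R_I(n,B,E)\asymp\sqrt{\frac{H(b_I)}{nb_I}}+\sqrt{\frac{\log n}n}.$$

*Proof.* Both minima exist, because $b=1$ satisfies the conditions and small $b$ does not. Put $(b,m)=(b_*,B/N(b_*))$ for general schemes, and $(b,m)=(b_I,Bb_I)$ for type I censoring. Since $N(b)\le N(b/2)\le2N(b)$ and $b/2$ violates the defining condition,
$$\max(H(b),m)\le nb^3\le16\max(H(b),m). \tag{2.4}$$
Lemmas 3.4 and 3.5 derive the lower and upper bounds from (2.4). □

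**Corollary 2.1.** *For $n\ge 3$ and $1\le B\le n$,*
$$\mathcal R(n,B,\{1\})\asymp n^{-1/3}B^{-1/6}+\sqrt{\frac{\log n}n},$$
$$\mathcal R_I(n,B,\{1\})\asymp\min\{n^{-1/3},(nB)^{-1/4}\}+\sqrt{\frac{\log n}n}.$$
*For general $E$, the ratio $\mathcal R_I/\mathcal R$ is bounded in $(n,B)$ if and only if the closure of $E$ has positive Lebesgue measure.*

*Proof.* The first two statements are the case $N\equiv1$. In general, $bN(b)$ decreases to the measure $|\bar E|$ as $b\downarrow0$.

If $|\bar E|>0$, then $Bb\le B/N(b)\le Bb/|\bar E|$. Hence $b_I\le b_*\le2^kb_I$ for any integer $k$ with $4^k\ge1/|\bar E|$. Also $H(b_I)\le(k+1)H(b_*)$, so the two rates are comparable.

If $|\bar E|=0$, take $B=\sqrt n$. Then $b_I\asymp n^{-1/4}$, $b_*\to0$ and $b_*^2\ge n^{-1/2}/(b_*N(b_*))$. Therefore $b_*/b_I\to\infty$. As $H(b_*)\le H(b_I)$ and $b_I\log n\to0$, the ratio of the risks diverges. □

**Remark 2.1.** At a single age, any budget tending to infinity, however slowly, improves the order $n^{-1/3}$.

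**Remark 2.2.** The upper bounds do not use $\lambda\ge1/L$, so Theorem 2.1 also holds for the larger class without that restriction. The term $(\log n/n)^{1/2}$ comes from very short lifetimes, which assumption (iv) of Zamini and Jomhoori (2020) excludes.

### 2.2. The Exact Risk and the Central Limit Theorem at One Age

In this subsection and the next, $f,S,g,\lambda,\mu$ belong to $F_0$, and those of another distribution $F$ carry the subscript $F$. Let
$$\mathcal U_\epsilon=\{F\in\mathcal P:\ |\lambda_F-\lambda|\le\epsilon\text{ on }[0,2],\ |\mu_F-\mu|\le\epsilon\}.$$
Put $\kappa_0=(2\sqrt{\lambda(0)}/g(0))^{1/2}$, $\kappa_1=(\sqrt{\lambda(1)}/g(1))^{1/2}$, $\kappa=\kappa_0+\kappa_1$, and
$$\alpha=\Big(\frac{\kappa^4}{3n^2B}\Big)^{1/3},\qquad\beta=\frac{\mu\lambda(0)\log n}{2n},\qquad V_n=S(1)^2(\alpha+\beta).$$
For $j=0,1$, let
$$\gamma=\sqrt{\frac{\alpha}{3B}},\qquad a_j=\frac{\alpha\kappa_j}{\kappa},\qquad h_j=\frac{a_j}{\gamma\sqrt{\lambda(j)}}.$$
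Direct substitution gives
$$a_0+a_1=\alpha=3B\gamma^2,\quad ng(0)a_0h_0=2,\quad ng(1)a_1h_1=1,\quad h_j\asymp(n\gamma)^{-1/2}\asymp(B/n)^{1/3}. \tag{2.5}$$
Take the kernels
$$k_0(y)=\frac2{h_0}\Big(1-\frac y{h_0}\Big)_+,\qquad k_1(y)=\frac1{h_1}\Big(1-\frac{|y-1|}{h_1}\Big)_+.$$
For $y>0$ we then have $d_0(y)=(1-y/h_0)_+^2$ and $|d_1(y)|=\frac12(1-|y-1|/h_1)_+^2$. Take the profile
$$w(y)=\min\Big\{y,\ \sum_{j=0}^1\frac{\sqrt{\lambda(j)}}{n\gamma g(j)}|d_j(y)|\Big\}. \tag{2.6}$$

The *pointwise procedure* uses (2.3) and (2.6), with $B$ replaced by $\min(B,n/\log^2n)$. The unknown $g$ and $\lambda$ are replaced by preliminary estimates computed from current durations alone. These estimates, and the vanishing fraction of subjects set aside, are specified in Lemma 3.6 and after it. The procedure does not depend on $F_0$.

**Theorem 2.2.** *Suppose that (ii) holds and $B=B_n\to\infty$.*

(a) *For every $\epsilon>0$ and every sequence of procedures,*
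$$\liminf_{n\to\infty}V_n^{-1}\sup_{F\in\mathcal U_\epsilon}E_F(\hat F(1)-F(1))^2\ge1.$$

(b) *The pointwise procedure satisfies (2.1), and*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}V_n^{-1}\sup_{F\in\mathcal U_\epsilon}E_F(\hat F(1)-F(1))^2=1.$$
*Moreover, $V_n^{-1/2}(\hat F(1)-F_0(1))\xrightarrow{d}N(0,1)$ under $F_0$.*

*Proof.* Part (a) is Lemma 3.7. For (b), put $X_j=\hat g(j)/g_F(j)-1$. By (i), $S_F(1)$ is bounded away from $0$ and $1$. A Taylor expansion for small $X_j$, and the bound $0\le\hat F\le1$ otherwise, give
$$|\hat F(1)-F(1)+S_F(1)(X_1-X_0)|\le C(X_0^2+X_1^2).$$
By Lemma 3.8, the right side and the mean of $X_1-X_0$ are both $o(V_n^{1/2})$ in $L^2$. The same lemma gives (2.1), the variance of $X_1-X_0$, and Lindeberg's condition. □

**Remark 2.3.** For $B\le n/\log^2 n$, the scheme follows only subjects whose current duration is within $O((B/n)^{1/3})$ of $0$ or $1$, each for a time $O((B/n)^{2/3})$. Near $1$ the ratio $|d_1|/w$ is constant. So $\hat g(1)$ is a triangular kernel estimate plus a multiple of the difference between the numbers of failures seen just after and just before age $1$.

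### 2.3. The Exact Risk in the Uniform Norm

Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and assume
$$\frac{B}{n^{1/3}(\log n)^{2/3}}\to\infty,\qquad B\le\frac n{(\log n)^2}. \tag{2.7}$$
By Theorem 2.1, the first condition is exactly what is needed for follow-up to improve the uniform rate on $[0,1]$. Put $b=\sqrt{B/n}$, $\ell=\log(1/b)$, and
$$\rho_n=\sqrt{\frac{2\ell}{nb}}=\frac{\sqrt{\log(n/B)}}{(nB)^{1/4}},\qquad\Gamma^4=\frac{\mu(1-S(1)^3)}{12},\qquad\Gamma_I^4=\frac{\mu^2}4\max_{[0,1]}(Sf).$$
With $\tau=B/n$, consider the profile
$$w(y)=\min\{y,\tau v(y)\}I\{y\le1\},\qquad v=\frac{\lambda g^2}{\int_0^1\lambda g^3}. \tag{2.8}$$
Thus a subject with $T<1$ is followed for a time roughly proportional to $S(T)f(T)$.

For each multiple $s$ of $b/\ell$ in $[0,1]$, let $k_s$ be the density proportional to $\exp(-|y-s|/h_s)$ on $[0,1]\cap[s-\ell b,s+\ell b]$, where $h_s=b\sqrt{v(s)/\lambda(s)}$. For $s\le t<s+b/\ell$, put $k_t=k_s$. The *uniform procedure* uses (2.3) and (2.8), again with preliminary estimates of $g$ and $\lambda$.

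**Theorem 2.3.** *Suppose that (ii) and (2.7) hold.*

(a) *For every $\epsilon>0$ and every sequence of procedures,*
$$\liminf_{n\to\infty}\rho_n^{-1}\sup_{F\in\mathcal U_\epsilon}E_F\|\hat F-F\|\ge\Gamma.$$

(b) *The uniform procedure satisfies (2.1), and*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\rho_n^{-1}\sup_{F\in\mathcal U_\epsilon}E_F\|\hat F-F\|=\Gamma.$$

(c) *If the scheme is type I censoring, (a) and (b) hold with $\Gamma_I$ in place of $\Gamma$, the kernels being computed with $v\equiv1$.*

*Proof.* The upper bounds are Lemma 3.10. For the lower bounds, divide $(0,1)$ into finitely many intervals $I$, and put
$$\psi(I)=\frac{\inf_I\lambda\ \inf_IS^4}{4\sup_Ig}.$$
Let $X=\|\hat F-F\|/\rho_n$. Fix $0<\eta<1$ and an integer $K\ge\eta^{-2}$. Apply Lemma 3.9 with $c=i\eta$ to the events $\{(i-1)\eta\le X<i\eta\}$, $1\le i\le K$, and add the results. With $\mathbb E$ denoting expectation under the prior of that lemma, Jensen's inequality gives
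$$\begin{aligned}
B^{-1}\mathbb E\int_IR&\ge(1-\eta)|I|\psi(I)\{\mathbb E(X+\eta)^{-4}-\eta^4\}-o(1)\\
&\ge(1-\eta)|I|\psi(I)\{(\mathbb EX+\eta)^{-4}-\eta^4\}-o(1).
\end{aligned}\tag{2.9}$$
The left sides sum to at most $1$ over $I$, and $\rho_n\mathbb EX$ is at most the maximal risk over $\mathcal U_\epsilon$. As the partition is refined,
$$\sum_I|I|\psi(I)\to\int_0^1\frac{\lambda S^4}{4g}=\frac\mu4\int_0^1S^2f=\Gamma^4.$$
Letting $\eta\downarrow0$ proves (a).

Under type I censoring, the left side of (2.9) is at most $|I|\sup_Ig+o(1)$, by (3.1). Shrinking $I$ to a maximizer of $\lambda S^4/(4g^2)=\mu^2Sf/4$ gives the lower bound in (c). □

**Remark 2.4.** The constant $\Gamma$ depends on $F_0$ only through $\mu$ and $S(1)$. We always have $\Gamma_I>\Gamma$, because $\int_0^1S^2f<\mu\max_{[0,1]}(Sf)$. For the same first-order accuracy, type I censoring needs $(\Gamma_I/\Gamma)^4$ times as much person-time. For exponential lifetimes this factor is $3/(1-S(1)^3)$.

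## 3. Proofs

Throughout, $C$ denotes a constant depending only on $L$. Under (i), $g\le C$ everywhere, and on $[0,2]$ we have $g\ge1/C$ and $|g'|=\lambda g\le C$.

For a procedure and $F\in\mathcal P$, write $r=E_FR$. Since $P(T<y\le Y)=yg(y)$,
$$\int r\le B,\qquad r(y)\le nyg(y),\qquad\text{and }r\le Bg\text{ under type I censoring}. \tag{3.1}$$
Let $D$ be the counting measure of the observed failure ages, and put $dM=dD-\lambda R\,dy$ on $[0,2]$.

Let $u$ be a Lipschitz function vanishing on $[2,\infty)$, with $|u'|\le\lambda/2$ on $[0,2]$. Define $F_u$ by $S_u=Se^{u-u(0)}$. Then
$$\lambda_u=\lambda-u',\qquad g_u=\frac{ge^u}{\int ge^u}.$$
We write $P_F$ for the law of the data.

**Lemma 3.1.** *Consider any scheme and $F\in\mathcal P$.*

(a) *If $h$ is bounded, Borel and zero outside $[0,2]$, then $\int h\,dM$ has conditional mean zero given $\xi,T_1,\dots,T_n$, and $E_F(\int h\,dM)^2=\int h^2\lambda r$.*

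(b) *With $x=u'/\lambda$ on $[0,2]$ and $x=0$ elsewhere,*
$$\begin{aligned}
\log\frac{dP_F}{dP_{F_u}}={}&-\sum_i\Big(u(T_i)-\int ug\Big)-\int\log(1-x)\,dM\\
&+n\Big(\log\int e^ug-\int ug\Big)+\int\{-\log(1-x)-x\}\lambda R.
\end{aligned}\tag{3.2}$$

(c) *If $|u|\le1$, the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(P_F,P_{F_u})\le C\Big(n\int u^2+\int u'^2r\Big).$$
*The Fisher information of $\theta\mapsto P_{F_{\theta u}}$ at $0$ is at most $n\int u^2g+\int u'^2r/\lambda$.*

*Proof.* Fix $\xi$, the $T_i$, a set $J\subset\{1,\dots,n\}$ and the lifetimes $(y_i)_{i\in J}$. Consider those values of the other lifetimes for which the set of observed failures is $J$. By Definition 2.1, they form a union of orthants $\prod_{i\notin J}(z_i,\infty)$, on each of which the record is constant with censoring ages $z_i$. Any two such orthants intersect, so there is at most one.

Integrating over this orthant by Fubini's theorem shows that the conditional likelihood is
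$$\prod_i\frac{f(Z_i)^{\delta_i}S(Z_i)^{1-\delta_i}}{S(T_i)}.$$
The conditional likelihood ratio of $F_u$ to $F$ is therefore $\exp\{\int\log(1-x)\,dD+\int u'R\}$. Multiplying by the likelihood ratio of the $T_i$ gives (b).

Take $u'=-\theta h\lambda$ with $\theta$ small. The conditional ratio has conditional mean one, and its derivatives in $\theta$ are bounded for fixed $n$. Its first two derivatives at zero are $\int h\,dM$ and $(\int h\,dM)^2-\int h^2dD$, so both have conditional mean zero. Applying the first identity also to $h^2$ gives (a).

For (c), take expectations in (3.2). Use $\log\int e^ug-\int ug\le\int(e^u-1-u)g$, and $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$. The score is $\sum_i(u(T_i)-\int ug)-\int(u'/\lambda)\,dM$, and its two terms are uncorrelated by (a). □

**Lemma 3.2.** *Under a profile $w$, the expected person-time is $n\int wg$, and an observed failure age has subdensity $wf/\mu$. For $F\in\mathcal P$, the estimator (2.3) satisfies $|E_F\hat g(t)-g(t)|\le Cn^{-1/2}$ and*
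$$|\hat F(t)-F(t)|\le\mu\{|\hat g(t)-g(t)|+|\hat g(0)-g(0)|\}. \tag{3.3}$$

*Proof.* The first two assertions follow by integrating (1.1) over $y-w(y)\le T<y$. By Fubini's theorem, $Ek_t(T)=\mu^{-1}\int(\int_0^yk_t)\,dF(y)$. Hence
$$E\hat g(t)=g(t)-\mu^{-1}\int_0^{n^{-1/2}}d_t\,dF,$$
and $|d_t|\le1$ gives the bias bound.

For $p,q>0$ and real $x$, the truncations of $x/p$ and $x/q$ to $[0,1]$ differ by at most $|p-q|/\max(p,q)$. Taking $x=\hat g(t)$, $p=\hat g(0)$ and $q=g(0)=1/\mu$ yields (3.3). If $\hat g(0)\le0$, the right side of (3.3) is at least $1$. □

**Lemma 3.3.** *Let $(X_i,W_i)_{i\le n}$ be i.i.d. pairs of real variables. Let $I_1,\dots,I_K$ be intervals with $nE[W_1^2I\{X_1\in I_j\}]\le\sigma^2$ for all $j$, and put*
$$\Delta_j=\sup_s\Big|\sum_i\big(W_iI\{X_i\in I_j,X_i\le s\}-E[W_iI\{X_i\in I_j,X_i\le s\}]\big)\Big|.$$
*Then $E\Delta_1\le C\sigma$. If $|W_1|\le A$ whenever $X_1\in\bigcup_jI_j$, then*
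$$E\max_j\Delta_j\le C\big(\sigma\sqrt{\log2K}+A\log2K\big).$$

*Proof.* Symmetrize with random signs, condition on the pairs, and order the $X_i$. Put $Q_j=\sum_iW_i^2I\{X_i\in I_j\}$. By the inequalities of Lévy and Hoeffding, the $j$th symmetrized supremum exceeds $x$ with probability at most $4\exp(-x^2/2Q_j)$. Thus
$$E\max_j\Delta_j\le C\big(\log(2K)\,E\max_jQ_j\big)^{1/2}.$$
The case $K=1$ is the first claim. In the bounded case, $E\exp(Q_j/A^2)\le\exp(2\sigma^2/A^2)$. Hence $E\max_jQ_j\le2\sigma^2+A^2\log K$. □

We shall apply this to failure terms, with $X_i=Z_i$ and $W_i=\delta_iI\{Z_i>n^{-1/2}\}/(nw(Z_i))$. Observe that
$$d_t(y)=\int\big(I\{y\le x\}-I\{y\le t\}\big)k_t(x)\,dx. \tag{3.4}$$
So the centred contribution to $\hat g(t)$ of the failures in $I_j$ is at most $2\Delta_j$ in absolute value, simultaneously for all $t$.

In the next two lemmas, $b$ and $m$ are as in the proof of Theorem 2.1, $N=N(b)$ and $H=H(b)$.

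**Lemma 3.4.** *The corresponding minimax risk is at least $C^{-1}\{(H/nb)^{1/2}+(\log n/n)^{1/2}\}$.*

*Proof.* We begin with a testing bound. Suppose that $F_\omega\in\mathcal P$, $\omega\in\{0,1\}^K$, are at mutual uniform distance at least $2\Delta$ on $E$. Let $\omega^j$ be $\omega$ with its $j$th coordinate changed. We claim that the maximal risk is at least $\Delta/4$ provided that
$$\operatorname*{ave}_{\omega,j}\mathrm{KL}(P_\omega,P_{\omega^j})<\tfrac14\log(4K). \tag{3.5}$$
Let $\hat\omega$ index a distribution nearest to $\hat F$, and put
$$p=\operatorname*{ave}_\omega P_\omega(\hat\omega=\omega),\qquad q=\operatorname*{ave}_{\omega,j}P_{\omega^j}(\hat\omega=\omega)\le\frac{1-p}K.$$
By data processing and joint convexity, the left side of (3.5) is at least $p\log(1/q)-\log2$. If $p\ge3/4$, this is at least $\frac14\log(4K)$. Hence $p<3/4$, which proves the claim.

We now perturb the standard exponential distribution. Choose a point of $E$ in every second occupied cell, starting from the point $1$, and discard any point smaller than $b$. This leaves $K\ge N/3$ points $s_j\ge b$ at mutual distances at least $b$. Put
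$$e_j(y)=a(1-2|y-s_j|/b)_+,\qquad a=c\sqrt{H/(nb)},\qquad F_\omega=F_{\sum_j\omega_je_j}.$$
By (2.4), $a\le cb$, so $F_\omega\in\mathcal P$ for a small constant $c$. Since $S_\omega(s_j)=\exp(-s_j+\omega_ja)$, we may take $\Delta=a/6$.

The tents do not overlap. By (3.1), for each $\omega$ the average over $j$ of $\int_{\{e_j>0\}}r$ is at most $B/K\le3m$ for a general scheme. Under type I censoring it is at most $CBb=Cm$. Lemma 3.1(c) and (2.4) bound the left side of (3.5) by
$$Ca^2(nb+m/b^2)\le2Cc^2H.$$
Since $H\le2\log(4K)$, condition (3.5) holds for small $c$. This gives the first term.

For the second term take $K=1$, and the exponential distribution together with its perturbation by
$$u(y)=-\frac c{\sqrt{n\log n}}\log_+\frac1{\max(y,n^{-1/2})}.$$
Here $|u|,|u'|\le c$. The bound $r(y)\le Cny$ shows that both divergences are at most $Cc^2$. The values of the two distribution functions at $1$ differ by at least $(c/6)\sqrt{\log n/n}$. The testing bound applies again. □

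**Lemma 3.5.** *The corresponding minimax risk is at most $C\{(H/nb)^{1/2}+(\log n/n)^{1/2}\}$.*

*Proof.* Let $U$ be the union of the first cell and the cells meeting $E$. Take $k_t$ uniform on the cell containing $t$, and $k_0$ uniform on the first cell. By (3.3), it suffices to bound the error of $\hat g$ on $E\cup\{0\}$.

Apply Lemma 3.3 with $X_i=T_i$ and $W_i=1/(nb)$. Since $H\le nb$, the expected maximum of the centred duration terms is at most $C\sqrt{H/(nb)}$.

If $m\le H$, omit the failure terms, so that no follow-up is needed. The bias is at most $Cb$, and $b^2\le16H/(nb)$ by (2.4).

Suppose that $m>H$. Put $w_0=cm/(nb)$ with $0<c\le1$, so that $w_0\le b^2\le b$. For general schemes take the profile
$$w(y)=\min\{y,(w_0-\operatorname{dist}(y,U))_+\}.$$
Its expected person-time is at most $CnNbw_0=CcB$, which is at most $B$ for small $c$. Under type I censoring take $c=1$, so that $w_0=\tau$. In both cases $w(y)=\min(y,w_0)$ on $U$.

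The function $d_t$ vanishes outside the cell used for $t$. For the cells other than the first, (3.4) and Lemma 3.3 bound the expected maximum of the centred failure terms by
$$\frac{C(\sqrt{mH}+H)}{nw_0}\le Cb\sqrt{\frac Hm}\le C\sqrt{\frac H{nb}},$$
where the last step uses (2.4). For the first cell, apply the first part of Lemma 3.3 with
$$\sigma^2\le\frac Cn\Big(\log n+\frac b{w_0}\Big)\le C\Big(\frac{\log n}n+\frac1{nb}\Big).$$
The bias is at most $Cn^{-1/2}$ by Lemma 3.2. □

From now on, symbols without a subscript refer to $F_0$. Let $\hat G$ be the empirical distribution function of the first $\lceil\sqrt n\rceil$ current durations. Fix a $C^\infty$ density $\phi$ supported in $[0,1]$, let $\nu=(\log n)^{-1/2}$, and define on $[0,1]$
$$\tilde g(y)=\nu^{-1}\int\phi\Big(\frac{x-y}{\nu}\Big)\,d\hat G(x),\qquad\tilde\lambda=-\tilde g'/\tilde g.$$

**Lemma 3.6.** *For $F\in\mathcal P$ there is an event $\Omega_n$, of probability at least $1-2\exp(-2n^{1/10})$, on which, uniformly in $F$ and on $[0,1]$,*
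$$\tilde g=g_F+o(1),\qquad L^{-1}-o(1)\le\tilde\lambda\le L+o(1),\qquad|\tilde g'|+|\tilde\lambda'|=O(1/\nu).$$
*If $F\in\mathcal U_\epsilon$ with $\epsilon\ge0$, then also $|\tilde\lambda-\lambda|\le\epsilon+o(1)$.*

*Proof.* Let $\Omega_n$ be the event that $\hat G$ is uniformly within $n^{-1/5}$ of its mean. The probability bound is the Dvoretzky–Kiefer–Wolfowitz inequality. Put $g^\circ(y)=\int\phi(x)g_F(y+\nu x)\,dx$. On $\Omega_n$, integration by parts shows that $\tilde g-g^\circ$ and its first two derivatives are $O(n^{-1/5}\nu^{-3})$.

Now $g^\circ=g_F+O(\nu)$ and $|(g^\circ)''|\le C/\nu$. Moreover, $-(g^\circ)'/g^\circ$ at $y$ is a weighted average of $\lambda_F$ over $[y,y+\nu]$. All the assertions follow, the last by uniform continuity of $\lambda$. □

Both procedures use these estimates with the following conventions. If the substituted formulas fail to define kernels and a profile vanishing beyond age $2$, nobody is followed and $\hat F=0$. The loss is always at most $1$ and the person-time at most $2n$, so the complement of $\Omega_n$ is negligible.

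We show below that applying either profile to $n$ fresh subjects would cost at most $(1+\eta_n)B$ in expectation, uniformly over $\mathcal P$, for a deterministic sequence $0\le\eta_n\to0$. The scheme and the average in (2.3) are actually applied to
$$n'=\min\{n-\lceil\sqrt n\rceil,\ \lfloor n/(1+\eta_n)\rfloor\}$$
subjects not used in $\hat G$, with all tuning constants unchanged. This ensures (2.1). Since $n'/n\to1$, we continue to write $n$ for $n'$. Under type I censoring the scheme is not altered, and only the estimator discards the preliminary subjects.

The upper bounds are computed conditionally on the preliminary sample, on $\Omega_n$. We write $x\approx y$ if $x/y=1+O(\epsilon)+o(1)$, uniformly on $\Omega_n$ and in $F\in\mathcal U_\epsilon$, for small $\epsilon\ge0$.

**Lemma 3.7.** *Assertion (a) of Theorem 2.2 holds.*

*Proof.* We construct a direction in which no allocation of the budget gives information exceeding $(1+o(1))(\alpha+\beta)$. Put $B'=\min(B,n/\log^2n)$ and $z=\sqrt{B'/n}$. If $B=B'$, let
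$$u_1(y)=a_1(1-|y-1|/h_1)_+-a_0(1-y/h_0)_+.$$
Otherwise let $u_1=0$, noting that then $\alpha=o(\beta)$. Let
$$u_2(y)=-\frac{\mu\lambda(0)}n\log_+\frac z{\max(y,n^{-1/2})},\qquad u=u_1+u_2,\qquad\beta'=\frac{\mu\lambda(0)\log B'}{2n}.$$
If $B'\ge n/\log^4n$, then $\beta'\sim\beta$. Otherwise $\beta=o(\alpha)$. In all cases,
$$u(1)-u(0)\sim\alpha+\beta'\sim\alpha+\beta. \tag{3.6}$$

Fix $A>0$ and consider $F_\theta=(F_0)_{\theta u}$ for $|\theta|\le\Theta=A(\alpha+\beta)^{-1/2}$. We have
$$\Theta\sup|u'|\le CA\{B^{-1/2}+(\log n)^{-1/2}\}\to0.$$
So $F_\theta\in\mathcal U_\epsilon$ for large $n$, and $\lambda_\theta/\lambda\to1$ and $g_\theta/g\to1$ uniformly on $[0,2]$.

By (2.5), (3.1) and continuity at $0$ and $1$, the following bounds hold uniformly in $\theta$ and in the scheme:
$$n\int u_1^2g_\theta\le(1+o(1))\,n\Big\{\tfrac23g(1)a_1^2h_1+\tfrac13g(0)a_0^2h_0\Big\}=\big(\tfrac23+o(1)\big)\alpha,$$
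$$\int\frac{u_1'^2r_\theta}{\lambda_\theta}\le(1+o(1))\gamma^2B=\big(\tfrac13+o(1)\big)\alpha,\qquad\int\frac{u_2'^2r_\theta}{\lambda_\theta}\le(1+o(1))\beta'.$$
The second bound uses $\int r_\theta\le B$, and the third uses $r_\theta(y)\le nyg_\theta(y)$. Furthermore, $n\int u_2^2g_\theta=O(1/n)=o(\beta)$. When $u_1\ne0$, the cross term satisfies
$$\int\frac{|u_1'u_2'|r_\theta}{\lambda_\theta}\le C\gamma z\le C\alpha(B/n)^{1/6}=o(\alpha).$$
Lemma 3.1(c) therefore bounds the Fisher information $\mathcal I(\theta)$ by $(1+o(1))(\alpha+\beta)$.

Take the prior density $p(\theta)=\Theta^{-1}\cos^2(\pi\theta/2\Theta)$ on $[-\Theta,\Theta]$. The likelihood is smooth in $\theta$ by (3.2). The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $S_\theta(1)$ from below by
$$\frac{\big(\int\partial_\theta S_\theta(1)\,p(\theta)\,d\theta\big)^2}{\int\mathcal I(\theta)p(\theta)\,d\theta+\pi^2/\Theta^2}.$$
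Since $\partial_\theta S_\theta(1)=S_\theta(1)(u(1)-u(0))$, relation (3.6) shows that this is at least $(1+o(1))V_n/(1+\pi^2/A^2)$. Let $A\to\infty$. □

**Lemma 3.8.** *Under the assumptions of Theorem 2.2, the pointwise procedure satisfies (2.1). The variables $X_j=\hat g(j)/g_F(j)-1$ satisfy*
$$EX_j=o(V_n^{1/2}),\qquad\operatorname{Var}(X_1-X_0)\approx\alpha+\beta,\qquad EX_j^4=O(V_n^2).$$
*Each $X_j-EX_j$ is a sum of i.i.d. terms which are uniformly $o(V_n^{1/2})$.*

*Proof.* Replacing $B$ by $\min(B,n/\log^2n)$ changes $V_n$ by a factor $1+o(1)$. We may thus assume $B\le n/\log^2n$, so that $h_j\to0$. The sum in (2.6) has Lipschitz constant $O(1/(n\gamma h_0))=O(h_0)$. Hence $w$ is a profile for large $n$.

We have $\int|d_j|=h_j/3$, and (2.5) also holds for the estimated constants. Since $\tilde g=g_F+o(1)$, the expected person-time is, uniformly over $\mathcal P$, at most $1+o(1)$ times the estimated version of
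$$\sum_j\frac{\sqrt{\lambda(j)}h_j}{3\gamma}=\frac{a_0+a_1}{3\gamma^2}=B.$$
The bias is $O(n^{-1/2})=o(\beta^{1/2})$.

One subject contributes two duration terms and two failure terms to $n(X_1-X_0)$. Their means are $O(1)$. For large $n$, $k_0k_1=d_0d_1=0$. The product of a duration term and a failure term has absolute expectation at most $C\sup k_i\int|d_j|=O(1)$. So, up to $O(1/n)$, the variance is the sum of the four second moments divided by $n$.

The duration terms contribute
$$\sum_j\frac{\int k_j^2g_F}{ng_F(j)^2}\approx\frac4{3nh_0g(0)}+\frac2{3nh_1g(1)}=\frac{2\alpha}3.$$
The minimum in (2.6) equals $y$ exactly on an interval $[0,y_*]$, with $y_*\asymp h_0^2$. As $\max(y_*,n^{-1/2})=o(h_0)$, the failure terms contribute
$$\sum_j\frac1{ng_F(j)^2}\int_{n^{-1/2}}^2\frac{d_j^2\lambda_Fg_F}w\approx\sum_j\frac{\gamma\sqrt{\lambda(j)}h_j}3+\frac{\mu\lambda(0)}n\log_+(y_*\sqrt n).$$
The first sum on the right is $\alpha/3$. The last term is asymptotic to $\beta$ if $B\ge n/\log^4n$. Otherwise both it and $\beta$ are $o(\alpha)$. This proves the variance formula.

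Finally, each summand of $X_j-EX_j$ is bounded by $C\{(nh_0)^{-1}+\gamma+n^{-1/2}\}$. This is $o(V_n^{1/2})$, because $(nh_0)^{-1}\asymp\alpha$, $\gamma^2=\alpha/(3B)$ and $1/n=o(\beta)$. Each $X_j$ has variance $O(V_n)$, so expanding the fourth power gives $EX_j^4=O(V_n^2)$. □

The last two lemmas use the notation of Subsection 2.3. Condition (2.7) implies
$$\ell\to\infty,\qquad\frac{nb^3}{\ell}=\frac{Bb}{\ell}\to\infty,\qquad\frac{\rho_n}b\to0,\qquad\frac\ell B+\sqrt{\frac{\log n}n}=o(\rho_n). \tag{3.7}$$

**Lemma 3.9.** *Assume (ii) and (2.7). Fix $0<\eta<1$, finitely many intervals $I\subset(0,1)$ and finitely many numbers $c>0$. There are priors supported in $\mathcal U_{\epsilon_n}$, with $\epsilon_n\to0$, having the following property. For any sequence of procedures, let $\mathbb P$ be the joint law of $F$ and the data. Then, for each $I$ and $c$, and any events $G_n\subset\{\|\hat F-F\|\le c\rho_n\}$,*
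$$\mathbb E\Big[I\{G_n\}\int_IR\Big]\ge(1-\eta)B|I|\psi(I)c^{-4}\,\mathbb P(G_n)-o(B).$$

*Proof. Step 1: the prior.* For a pair $(I,c)$, put $\bar g=\sup_Ig$, $\underline\lambda=\inf_I\lambda$ and $\underline S=\inf_IS$. The function $e(x)=a\exp(-2\bar ga^2|x|)$ satisfies
$$\frac{\underline\lambda\,(1-\bar g\int e^2)}{\int e'^2}=\frac{\underline\lambda}{4\bar ga^4},$$
which equals $\psi(I)c^{-4}$ at $a=c/\underline S$. Take $a$ slightly larger and approximate. For every large integer $J$, this gives a number $\zeta>0$ and a continuous, compactly supported $e$, linear between the points of $J^{-1}\mathbb Z$, such that
$$e(0)>c/\underline S,\qquad q:=\underline\lambda\Big(1-3\zeta-\bar g\int e^2\Big)\ge(1-\eta)\psi(I)c^{-4}\int e'^2. \tag{3.8}$$
Choose one $J$ that works for all the pairs.

Call the nonnegative multiples of $b/J$ knots. Let $u$ be linear between knots. At the knots in $(0,1)$, let its values be independent and uniform on $[-\sqrt{\rho_nb},\sqrt{\rho_nb}]$. At the other knots let it vanish. Thus $u$ is uniform on a cube $\mathcal C$, and $|u'|\le2J\sqrt{\rho_n/b}\to0$. The prior is the law of $(F_0)_u$. We write $P_u$ for the corresponding law of the data.

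*Step 2: accuracy forces large likelihood ratios.* Fix $(I,c)$, and put $e_s(y)=\rho_ne((y-s)/b)$. Let $s$ range over the knots for which $e_s$ is supported in $I$. Their number is $K_n\sim J|I|/b$. Choose an integer $p$ such that $e$ vanishes outside $(-p/J,p/J)$. Divide these knots into $p$ classes according to their index modulo $p$.

Let $A_s$ be the set of pairs $(u,\text{data})$ for which the estimation error exceeds $c\rho_n$ at $s$ and is at most $c\rho_n$ at all other knots of its class. These sets are disjoint within a class, so
$$\sum_s\mathbb P(A_s)\le p.$$

Suppose that $\|\hat F-F\|\le c\rho_n$. Replacing $u$ by $u\pm e_s$ multiplies $S_u(s)$ by $\exp(\pm\rho_ne(0))$, and leaves $S_u$ unchanged at the other knots of the class. For large $n$, (3.8) shows that $S_u(s)$ moves by more than $c\rho_n$. For at least one sign it moves away from the estimate. For that sign, $(u\pm e_s,\text{data})\in A_s$.

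Put $\Lambda_s^\pm=\log(dP_u/dP_{u\pm e_s})$. Change of measure and translation invariance of Lebesgue measure give
$$\mathbb P\big(u\pm e_s\in\mathcal C,\ (u\pm e_s,\text{data})\in A_s,\ \Lambda_s^\pm\le(1-\zeta)\ell\big)\le b^{-(1-\zeta)}\mathbb P(A_s).$$
The average of the right side over $s$ is $O(b^\zeta)$. Also $\mathbb P(u\pm e_s\notin\mathcal C)=O(\sqrt{\rho_n/b})$, since only boundedly many coordinates are shifted. Therefore
$$\operatorname*{ave}_s\mathbb P\big(G_n,\ \max(\Lambda_s^+,\Lambda_s^-)\le(1-\zeta)\ell\big)\to0. \tag{3.9}$$

*Step 3: large likelihood ratios require person-time.* Put
$$Q_s=\frac1{Bb}\int e'\Big(\frac{y-s}b\Big)^2R(y)\,dy.$$
The derivative $e'$ is constant between consecutive points of $J^{-1}\mathbb Z$. Hence $\sum_se'((y-s)/b)^2\le J\int e'^2$ almost everywhere, and the sum vanishes outside $I$. Thus, whatever the scheme,
$$\operatorname*{ave}_sQ_s\le(1+o(1))\frac{\int e'^2}{B|I|}\int_IR. \tag{3.10}$$
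In particular, $\operatorname{ave}_s\mathbb EQ_s=O(1)$.

Apply (3.2) to $\Lambda_s^\pm$. Since $n\rho_n^2b=2\ell$ and $\rho_n^2/b^2=2\ell/(Bb)$, its last two terms have sum at most
$$(1+o(1))\,\ell\,\Big(\bar g\int e^2+Q_s/\underline\lambda\Big).$$
By Lemma 3.1(a), the sum of its first two terms has second moment $O(\ell(1+\mathbb EQ_s))$. The probability that this sum exceeds $\zeta\ell$ therefore has average $O(1/\ell)$ over $s$.

Together with (3.9), this gives $\operatorname{ave}_s\mathbb P(G_n,Q_s<q)\to0$. Consequently,
$$\operatorname*{ave}_s\mathbb E[I\{G_n\}Q_s]\ge q\,\mathbb P(G_n)-o(1).$$
The lemma follows from (3.8) and (3.10). □

**Lemma 3.10.** *Assume (ii) and (2.7). The uniform procedure satisfies (2.1), and*
$$\sup_{F\in\mathcal U_\epsilon}E_F\|\hat F-F\|\le(\Gamma+O(\epsilon)+o(1))\rho_n.$$
*Under type I censoring, with $v\equiv1$, the same bound holds with $\Gamma_I$.*

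*Proof.* By Lemma 3.6, the estimate $\tilde v$ is bounded away from zero and infinity, and $\tau|\tilde v'|\to0$. So (2.8) defines a profile. Since $\int_0^1\tilde v\tilde g=1$, its expected person-time is at most $B\int_0^1\tilde vg_F=(1+o(1))B$, uniformly over $\mathcal P$.

Choose $y_0=C\tau$ so that $w=\tau\tilde v$ on $(y_0,1]$. By (3.4) and Lemma 3.3, the centred contribution of the failures in $(0,y_0]$ has expected supremum $O(\sqrt{\log n/n})$. This and the bias are $o(\rho_n)$ by (3.7). Let $\Xi(t)$ be what remains of $\hat g(t)-g_F(t)$. It is a sum of independent centred terms bounded by $C/B$.

Between a grid point $s$ and the next, $\Xi(t)-\Xi(s)$ involves only the weighted number of failures in $(s,t]$. Apply Lemma 3.3 with $\sigma^2=C/(nb\ell)$, $A=C/B$ and $K=O(\ell/b)$. It shows that the expected maximum of these oscillations is $o(\rho_n)$.

For the grid points we use the following form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). If each of $K$ sums has independent centred terms bounded by $A$ and variance at most $\sigma^2$, then the expected maximum of their absolute values is at most
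$$\sqrt{2\sigma^2\log2K}+A\log2K. \tag{3.11}$$
At every grid point, $\operatorname{Var}\Xi(s)\le C/(nb)$. Only $O(\ell^2)$ grid points lie outside $[2\ell b,1-\ell b]$, so their contribution is $o(\rho_n)$ by (3.11). In particular, $E|\hat g(0)-g_F(0)|=o(\rho_n)$.

At the other grid points, $\int k_s^2\sim1/(4h_s)$ and $\int d_s^2\sim h_s/4$. As in Lemma 3.8, the means and the mixed product contribute only $O(1/n)$ to the variance. Therefore
$$\mu_F^2\operatorname{Var}\Xi(s)\approx\frac{\mu^2g(s)}{4n}\Big(\frac1{h_s}+\frac{\lambda(s)h_s}{\tau v(s)}\Big)\approx\frac{\mu S(s)}{2nb}\sqrt{\frac{\lambda(s)}{v(s)}}.$$
For (2.8) we have $v=\mu^2\lambda S^2/(4\Gamma^4)$, and the last expression equals $\Gamma^2/(nb)$ for every $s$. For $v\equiv1$ it is at most $\Gamma_I^2/(nb)$.

The logarithm of the number of grid points is $(1+o(1))\ell$. Now (3.11), (3.7) and (3.3) give both bounds. □
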